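# Dimension-free complexity of inexact proximal point methods for nonmonotone inclusions with Lipschitz resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that an inclusion $0\in T(x)$ in a Euclidean space can be solved at a polynomial, dimension-free rate without monotonicity. We assume that a solution exists and that all resolvents $(I+\lambda T)^{-1}$ are everywhere defined and $M$-Lipschitz; the case $M=1$ is maximal monotonicity. For each fixed $M$, a regularized proximal point method with a constant stepsize, a small relative error tolerance and power-law memory reduces the residual as $\mathcal O(k^{-3p^*/4})$, where $p^*=(2/\pi)\arcsin(1/M)$. For Lipschitz equations, no deterministic method has a dimension-free rate better than $k^{-p^*}$, even if it uses all derivatives. As an application, we obtain a projection method with polynomial, dimension-free complexity for solvable Lipschitz $P_*(\kappa)$ variational inequalities, for each fixed $\kappa$. Finally, we determine exactly which uniformly Lipschitz classes of equations defined by quadratic inequalities on increments admit a deterministic dimension-free method. For the classes that contain the identity, we find the complexity up to a polynomial.

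## 1 Introduction

In this paper, we study inexact proximal point methods for inclusions $0\in T(x)$ in which $T$ need not be monotone. For maximal monotone $T$, proximal steps with a relative error tolerance were introduced by Solodov and Svaiter [23], and their complexity was analyzed by Monteiro and Svaiter [16]. In [15], the latter authors showed that the rates improve when $T$ is a subdifferential. We ask the opposite question: how much structure can be given up before a dimension-free rate is lost?

The closest earlier results replace monotonicity by another single quadratic inequality. Examples are cohypomonotonicity, $\langle v-v',x-x'\rangle\ge-\rho\|v-v'\|^2$ on the graph of $T$ [10], its restriction to a solution (the weak Minty condition) [5], and semimonotonicity [6]. The violation of monotonicity must be small. For $L$-Lipschitz cohypomonotone or weak Minty problems, the widest range known to us is $\rho<1/L$ [1].

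We assume instead that all resolvents of $T$ are $M$-Lipschitz. This allows the angle between $v-v'$ and $x-x'$ to be as large as $\pi-\arcsin(1/M)$. Such operators appear in [21], where they are shown to include a transistor model and are handled through semimonotonicity. For $M>1$, the assumption places no bound on $\rho L$. It admits arbitrarily small multiples of a plane rotation through an obtuse angle, on which the proximal point and extragradient methods with any given constant stepsizes diverge.

Our first result (Theorem 2.8) is that every solvable inclusion of this kind can nevertheless be solved at the rate $\mathcal O(k^{-3p^*/4})$, where $p^*=(2/\pi)\arcsin(1/M)$. For Lipschitz equations, each iteration costs one evaluation, and the exponent is at least three quarters of the best dimension-free exponent of any deterministic method (Theorem 4.2). We do not determine the exact exponent for $M>1$.

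We apply this result to solvable variational inequalities over product sets with a Lipschitz $P_*(\kappa)$ map (Corollary 3.2). This classical nonmonotone class [8, 11] is usually treated by interior-point methods, which solve linear systems and have dimension-dependent bounds, or by regularization methods analyzed asymptotically [7]. We know of no earlier dimension-free polynomial bound, valid for each fixed $\kappa$, for a method that uses only evaluations and projections.

We also consider all uniformly Lipschitz classes of maps defined by a family, finite or not, of quadratic inequalities on increments (Theorem 5.1). Such a class admits a deterministic dimension-free evaluation method unless it contains both a nonnegative and a nonpositive multiple of the identity, in which case it admits none. If the class contains the identity, its complexity is bounded by a universal polynomial in the complexity of its affine members. The corresponding linear theory is classical [18], and its extension to nonlinear games in [2] gives local upper bounds. Our bounds are global and require no differentiability.

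Several of our tools come from elsewhere. The memory weights are those of the Grünwald–Letnikov scheme [12], and related power-law memories are used for quadratic minimization in [24]. Summing pairwise inequalities against a kernel goes back to Zames and Falb [25], and the continuation argument in Lemma 2.5 follows Megretski and Rantzer [14]. Decreasing regularization is used for monotone inclusions in [13]. The lower bounds use Nemirovsky's resisting oracle [17]. Section 5 uses scaled relative graphs [22] and a homotopy which yields invertibility in [3]. Nested contraction iterations along a homotopy appear, for monotone equations, in [9].

The plan of the paper is the following. Subsection 1.1 fixes notation. Section 2 presents the framework and its convergence rate. Section 3 treats forward-backward splitting and $P_*(\kappa)$ problems. Section 4 proves the lower bound, and Section 5 the classification. Section 6 lists what remains open.

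### 1.1 Notation

The symbol $\mathcal X$ stands for a Euclidean space. We write $\ell^2$ for the square-summable sequences $(y_k)_{k\in\mathbb Z}$ in $\mathcal X$, with norm $\|\cdot\|$, and $\ell^2_+$ for those that vanish for $k\le0$. The operator $\Pi_n$ replaces the entries of index greater than $n$ by zero, and $(\Delta_jy)_k:=y_k-y_{k-j}$. With $\hat y(\omega):=\sum_ky_ke^{-ik\omega}$ and $s\ge0$, we set

$$\langle y,u\rangle_s:=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{-i\omega}|^s\,\mathrm{Re}\langle\hat y(\omega),\hat u(\omega)\rangle\,d\omega,\qquad |y|_s:=\langle y,y\rangle_s^{1/2}.$$

For $0<s<2$, the kernel formula for the discrete fractional Laplacian [4] reads

$$\langle y,u\rangle_s=\sum_{j\ge1}W_s(j)\langle\Delta_jy,\Delta_ju\rangle,\qquad W_s(j):=\frac{\Gamma(1+s)\sin(\pi s/2)}{\pi}\,\frac{\Gamma(j-s/2)}{\Gamma(j+1+s/2)}.\tag{1}$$

By Stirling's formula, $j^{1+s}W_s(j)$ lies between two positive constants depending only on $s$.

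## 2 A framework of fractional proximal point methods

This section introduces the fractional proximal point (FPP) framework and derives its convergence rate. The problem is to find $x$ with $0\in T(x)$, where $T:\mathcal X\rightrightarrows\mathcal X$ and $M\ge1$ satisfy:

**O.1)** for every $\lambda>0$, the resolvent $(I+\lambda T)^{-1}$ is defined on all of $\mathcal X$, single-valued and $M$-Lipschitz;

**O.2)** the set $X^*:=T^{-1}(0)$ is nonempty.

Condition O.1 is preserved if we translate the graph of $T$, multiply $T$ by a positive scalar, or add $rI$ with $r\ge0$. It also implies that $(T+rI)^{-1}$ is $(M/r)$-Lipschitz for $r>0$. Define

$$p^*:=\frac2\pi\arcsin\frac1M,\qquad c:=\sqrt{1-M^{-2}}=\cos\frac{\pi p^*}2.$$

**Proposition 2.1.** *Condition O.1 holds if, and only if, $I+\lambda T$ is onto for some $\lambda>0$ and*

$$\langle v-v',x-x'\rangle\ge-c\,\|v-v'\|\,\|x-x'\|,\qquad\forall v\in T(x),\ v'\in T(x').\tag{2}$$

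*Proof.* The infimum of $\|a+\lambda b\|^2$ over $\lambda>0$ is $\|a\|^2$ if $\langle a,b\rangle\ge0$, and $\|a\|^2-\langle a,b\rangle^2/\|b\|^2$ otherwise. Hence (2) holds exactly when every resolvent is single-valued and $M$-Lipschitz on its domain.

Assume this, and let $T+rI$ be onto for some $r>0$. If $|r'-r|<r/M$, then $x\mapsto(T+rI)^{-1}(b+(r-r')x)$ is a contraction, and its fixed point satisfies $b\in T(x)+r'x$. So $T+r'I$ is onto. Every $r'>0$ is reached in finitely many such steps. □

We call $p\in(0,1)$ *admissible* if

$$\varphi(p):=\cos^2(\pi p/2)\sqrt{\Gamma(2-p)\Gamma(2+p)}>c.$$

Any given $p\in(0,1)$ is admissible when $M$ is close enough to $1$. The next result, proved in Appendix A, covers all $M$.

**Proposition 2.2.** *For every $M\ge1$, the exponent $p=3p^*/4$ is admissible.*

From now on, $p$ is admissible and $C$ denotes positive constants that depend only on $M$ and $p$. Let

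$$\gamma:=\frac12\Big(1-\frac c{\varphi(p)}\Big)\cos\frac{\pi p}2,\qquad a_1:=p,\qquad a_{j+1}:=\frac{j-p}{j+1}\,a_j.$$

Then $(1-\zeta)^p=1-\sum_{j\ge1}a_j\zeta^j$ for $|\zeta|\le1$. Moreover, $\sum_ja_j=1$ and $0<a_j\le Cj^{-1-p}$.

**FPP Framework:**

0) Let $x_0\in\mathcal X$ and $\lambda>0$ be given, and set $\sigma=\gamma/4$ and $k=1$;

1) set $z_k=x_0+\sum_{j=1}^{k-1}a_j(x_{k-j}-x_0)$ and find $x_k,v_k\in\mathcal X$ such that
$$v_k\in T(x_k),\qquad\|\lambda v_k+x_k-z_k\|\le\sigma\|x_k-x_{k-1}\|;\tag{3}$$

2) increase $k$ by one and return to step 1.

**end**

Three comments are in order. First, the exact resolvent step at $z_k$ always satisfies (3). Second, $z_k$ is a convex combination of all previous iterates, and the limiting choice $p=1$ would give the usual center $z_k=x_{k-1}$. Third, the analysis does not rest on a decrease of the distance to $X^*$. It combines the inequalities (2) for all pairs of iterates.

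Let $D^p:=\sum_{j\ge1}a_j\Delta_j$. This convolution has symbol $(1-e^{-i\omega})^p$, whose argument lies in $[-\pi p/2,\pi p/2]$. Therefore $\|D^p\|\le2$ and

$$|D^py|_{1-p}=|y|_{1+p},\qquad\langle y,D^py\rangle_1\ge\cos(\pi p/2)\,|y|_{1+p}^2,\qquad\forall y\in\ell^2.\tag{4}$$

The convergence rate follows from four lemmas, which use only O.1.

**Lemma 2.3.** *If $x,v\in\ell^2$ and $v_k\in T(x_k)$ for every $k\in\mathbb Z$, then*

$$\langle x,v\rangle_1\ge-\frac c{\varphi(p)}\cos\frac{\pi p}2\;|x|_{1+p}\,|v|_{1-p}.$$

*Proof.* Since $(\log\Gamma)''$ is decreasing, the function $s\mapsto\log\Gamma(j-s/2)-\log\Gamma(j+1+s/2)$ is convex on $(0,2)$. Comparing its values at $1$ and $1\pm p$ gives

$$W_1(j)\le\frac{\sqrt{W_{1+p}(j)W_{1-p}(j)}}{\cos(\pi p/2)\sqrt{\Gamma(2-p)\Gamma(2+p)}}=\frac{\cos(\pi p/2)}{\varphi(p)}\sqrt{W_{1+p}(j)W_{1-p}(j)}.$$

By (1) and (2), $\langle x,v\rangle_1\ge-c\sum_jW_1(j)\|\Delta_jx\|\,\|\Delta_jv\|$. The claim follows from the bound on $W_1(j)$, the Cauchy–Schwarz inequality and (1). □

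**Lemma 2.4.** *For $y\in\ell^2$, $m\in\mathbb N$ and $n\in\mathbb N\cup\{\infty\}$,*

$$\|\Pi_nD^py\|\le C\big(m^{(1-p)/2}|y|_{1+p}+m^{-p}\|\Pi_ny\|\big).$$

*Proof.* We have $|1-e^{-ij\omega}|\le\min\{2,j|1-e^{-i\omega}|\}\le2(j|1-e^{-i\omega}|)^{(1+p)/2}$. Hence $\|\Delta_jy\|\le2j^{(1+p)/2}|y|_{1+p}$. In the sum defining $D^p$, use this bound for $j\le m$, and use $\|\Pi_n\Delta_jy\|\le2\|\Pi_ny\|$ for $j>m$. □

**Lemma 2.5.** *Let $0\in T(0)$, $r>0$ and $f\in\ell^2_+$. Then the recursion*

$$x_k=0\quad(k\le0),\qquad f_k\in(D^px)_k+rx_k+T(x_k)\quad(k\ge1)\tag{5}$$

*has a unique solution. It belongs to $\ell^2_+$ and satisfies $\gamma|x|_{1+p}\le|f|_{1-p}$.*

*Proof.* Each $x_k$ is obtained from $f_k$ and the earlier entries by one resolvent evaluation. So the solution exists and is unique, and $\Pi_nx$ depends only on $\Pi_nf$. Let $u:=f-D^px$. Then $u_k\in(T+rI)(x_k)$ for all $k\in\mathbb Z$, and hence

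$$r\|x_k\|\le M\|u_k\|.\tag{6}$$

Suppose first that $x\in\ell^2$, and write $X=|x|_{1+p}$ and $Y=|f|_{1-p}$. By (4) and Lemma 2.3 applied to $T+rI$,

$$\cos\frac{\pi p}2\,X^2\le\langle x,f\rangle_1-\langle x,u\rangle_1\le XY+\frac c{\varphi(p)}\cos\frac{\pi p}2\;X(X+Y).$$

This gives $\gamma X\le Y$, which is the stated bound.

Still assuming $x\in\ell^2$, fix $r_0>0$ and let $r\ge r_0$. Inequality (6) and Lemma 2.4 give

$$\frac{r_0}M\|x\|\le\|f\|+C\big(m^{(1-p)/2}X+m^{-p}\|x\|\big).$$

Take $m$ large and use $\gamma X\le Y\le\sqrt2\|f\|$. We obtain a constant $C_0$, depending only on $M$, $p$ and $r_0$, such that

$$\|x\|\le C_0\|f\|\qquad\text{whenever } r\ge r_0\text{ and }x\in\ell^2.\tag{7}$$

It remains to show that $x\in\ell^2$. Call $r$ *stable* if this is true for every $f\in\ell^2_+$. By (6), $r\|\Pi_nx\|\le M(\|f\|+2\|\Pi_nx\|)$, so every $r\ge4M$ is stable.

Let $r\ge r_0$ be stable, and let $r'>0$ satisfy $|r-r'|\le1/(2C_0)$. Let $x$ solve (5) with parameter $r'$. Up to index $n$, it coincides with the solution for parameter $r$ and data $\Pi_n(f+(r-r')x)$. Thus (7) gives

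$$\|\Pi_nx\|\le C_0\|f\|+\tfrac12\|\Pi_nx\|,\qquad\forall n,$$

and $r'$ is stable. It follows that every $r\ge r_0$ is stable. Since $r_0$ was arbitrary, the proof is complete. □

For the iterates of the FPP framework, define

$$\mathcal E_n:=\inf\{|y|_{1+p}:\ y\in\ell^2_+,\ \ y_k=x_k-x_0\text{ for }1\le k\le n\}.$$

Let $e_k:=\lambda v_k+x_k-z_k$ for $1\le k\le n$, and $e_k:=0$ otherwise. By the definition of $z_k$ and (3), every $y$ in the above infimum satisfies

$$\lambda v_k=e_k-(D^py)_k\quad(1\le k\le n),\qquad\|e\|\le\sigma|y|_2\le\sqrt2\,\sigma|y|_{1+p}.\tag{8}$$

**Lemma 2.6.** *For every $n\in\mathbb N$ and every pair $\bar v\in T(\bar x)$,*

$$\mathcal E_n\le C\big(\|x_0-\bar x\|+\lambda n^{p/2}\|\bar v\|\big).$$

*Proof.* Let $\chi$ be the indicator sequence of $\{1,\dots,n\}$ and $h:=x_0-\bar x$. Let $\xi_k:=x_k-\bar x$ for $1\le k\le n$, and $\xi_k:=0$ otherwise. For $r>0$, apply Lemma 2.5 to the operator $\lambda(T(\bar x+\cdot)-\bar v)$ with

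$$f:=(D^p\chi)h-\lambda\chi\bar v+e+r\xi.$$

The sequence $\xi$ satisfies the resulting recursion for $k\le n$. So the solution $\tilde\xi$ agrees with $\xi$ up to index $n$, and $y:=\tilde\xi-\chi h$ is feasible in the definition of $\mathcal E_n$. Lemma 2.5 and (4) give

$$\gamma|y|_{1+p}\le(1+\gamma)|\chi|_{1+p}\|h\|+\lambda|\chi|_{1-p}\|\bar v\|+|e|_{1-p}+r|\xi|_{1-p}.$$

By (8), $|e|_{1-p}\le\sqrt2\|e\|\le(\gamma/2)|y|_{1+p}$, so this term can be moved to the left. By (1), $|\chi|_s^2=2\sum_jW_s(j)\min\{j,n\}$. This is at most $C$ for $s=1+p$ and at most $Cn^p$ for $s=1-p$. Letting $r\downarrow0$ proves the claim. □

In what follows, $d_0$ is the distance from $x_0$ to the closed set $X^*$.

**Theorem 2.7.** *Under O.1, the iterates of the FPP framework have the following properties:*

*a) if O.2 holds, then $\sum_{k\ge1}k^{p-1}\|v_k\|^2\le Cd_0^2/\lambda^2$, and hence $\min_{i\le k}\|v_i\|\le Cd_0/(\lambda k^{p/2})$;*

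*b) if $T^{-1}$ is $(1/\mu)$-Lipschitz and $v_0\in T(x_0)$, then $\|v_k\|\le\|v_0\|/2$ for some $1\le k\le C\big(1+(\lambda\mu)^{-1/p}\big)$.*

*Proof.* a) Let $y$ be feasible for $\mathcal E_n$ and $u:=D^py\in\ell^2_+$. Since $(\Delta_ju)_k=u_k$ for $j\ge k$, relations (1) and (4) imply

$$|y|_{1+p}^2=|u|_{1-p}^2\ge\sum_{k\ge1}\|u_k\|^2\sum_{j\ge k}W_{1-p}(j)\ge C^{-1}\sum_{k\ge1}k^{p-1}\|u_k\|^2.$$

Together with (8), this gives $\lambda^2\sum_{k\le n}k^{p-1}\|v_k\|^2\le C\mathcal E_n^2$. Now use Lemma 2.6 with $\bar v=0$ and with $\bar x$ a solution nearest to $x_0$.

b) Let $V:=(\sum_{k=1}^n\|v_k\|^2)^{1/2}$. Lemma 2.6 with $(\bar x,\bar v)=(x_0,v_0)$ gives $\mathcal E_n\le C\lambda n^{p/2}\|v_0\|$. Also, $\mu\|x_k-x_0\|\le\|v_k\|+\|v_0\|$. By (8) and Lemma 2.4, there is a constant $C_1=C_1(M,p)$ such that, for all $m,n\in\mathbb N$,

$$V\le C_1\Big(\frac mn\Big)^{(1-p)/2}\sqrt n\,\|v_0\|+\frac{C_1}{\lambda\mu m^p}\big(V+\sqrt n\,\|v_0\|\big).$$

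Take the least $m$ with $C_1/(\lambda\mu m^p)\le1/5$, and then the least $n$ with $C_1(m/n)^{(1-p)/2}\le1/5$. Then $V\le\sqrt n\|v_0\|/2$ and $n\le C(1+(\lambda\mu)^{-1/p})$. □

Regularization doubles the exponent in statement a). Suppose that we have a *black box* which, for a fixed $\lambda>0$ and a given pair $(z,y)$, returns $(x,v)$ such that

$$v\in T(x),\qquad\|\lambda v+x-z\|\le\frac\sigma2\|x-y\|.\tag{9}$$

If $0\le\lambda\mu\le\sigma/2$, one call implements step 1 of the FPP framework for the operator $T+\mu(\cdot-\bar x)$. Indeed, call the black box at $(z_k-\lambda\mu(x_{k-1}-\bar x),\,x_{k-1})$, and take $x_k=x$ and $v_k=v+\mu(x-\bar x)$.

By a *cycle* for an operator, we mean a run of the FPP framework that starts from a known pair in its graph and stops at the first pair whose residual norm is at most half the initial one.

**Algorithm I** (Regularized FPP method):

0) Let $x_0\in\mathcal X$ be given. Call the black box at $(x_0,x_0)$ to obtain $(y_0,w_0)$. Set $\mu_0=\sigma/(2\lambda)$ and $i=1$;

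1) set $\mu_i=\mu_{i-1}/2$. Starting from the pair $(y_{i-1},\,w_{i-1}+\mu_i(y_{i-1}-x_0))$, perform $\lceil\log_2(5M)\rceil$ consecutive cycles for $T+\mu_i(\cdot-x_0)$. Write the final pair as $(y_i,\,w_i+\mu_i(y_i-x_0))$;

2) increase $i$ by one and return to step 1.

**end**

**Theorem 2.8.** *Assume O.1 and O.2, and let $p$ be admissible, for example $p=3p^*/4$. After any number $k\ge1$ of calls to the black box, the last pair $(y_i,w_i)$ completed by Algorithm I satisfies*

$$w_i\in T(y_i),\qquad\|w_i\|\le\frac{Cd_0}{\lambda k^p},\qquad\|y_i-x_0\|\le Cd_0,$$

*where $C$ depends only on $M$ and $p$.*

*Proof.* Let $u_i:=w_i+\mu_i(y_i-x_0)$. The pair $(y_0,w_0)$ is a first iterate of the FPP framework. So Theorem 2.7(a) and (3) give $(1-\sigma)\|y_0-x_0\|\le\lambda\|w_0\|\le Cd_0$. Hence, for some $\Theta=\Theta(M,p)\ge1$, the inequality

$$\|u_i\|\le\Theta\mu_id_0\tag{10}$$

holds for $i=0$.

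Assume (10) for some $i$, and let $x^*$ be a solution nearest to $x_0$. The resolvent $(I+T/\mu_i)^{-1}$ fixes $x^*$ and maps $x_0+u_i/\mu_i$ to $y_i$. Thus $\|y_i-x^*\|\le M(1+\Theta)d_0$, and so

$$\|y_i-x_0\|\le3M\Theta d_0,\qquad\|w_i\|\le4M\Theta\mu_id_0.\tag{11}$$

Stage $i+1$ starts with the residual $u_i-\mu_{i+1}(y_i-x_0)$, whose norm is at most $5M\Theta\mu_{i+1}d_0$. Its cycles divide this norm by at least $5M$. Therefore (10) and (11) hold for all $i$.

The inverse of $T+\mu_i(\cdot-x_0)$ is $(M/\mu_i)$-Lipschitz. By Theorem 2.7(b), stage $i$ makes at most $C2^{i/p}$ calls. If stage $i+1$ is unfinished after $k$ calls, then $k\le C2^{i/p}$, that is, $\mu_i\le C/(\lambda k^p)$. The result now follows from (11). □

## 3 Application: Forward-backward splitting and $P_*(\kappa)$ problems

Here we implement the black box by one forward-backward step. We take $T=F+B$ and assume that:

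**S.1)** $B:\mathcal X\rightrightarrows\mathcal X$ is maximal monotone, and its domain lies in a closed convex set $\Omega$ containing $x_0$;

**S.2)** $F:\Omega\to\mathcal X$ is $L$-Lipschitz, and $T=F+B$ satisfies (2) and O.2.

Let $\lambda:=\sigma/(2L)$. Given $z\in\mathcal X$ and $y\in\Omega$, compute

$$x=(I+\lambda B)^{-1}(z-\lambda F(y)),\qquad v=F(x)-F(y)+\frac{z-x}\lambda.\tag{12}$$

**Theorem 3.1.** *Assume S.1 and S.2, and let $p$ be admissible. For every $\bar\rho>0$, Algorithm I with the black box (12) finds $w\in(F+B)(y)$ with $\|w\|\le\bar\rho$ using at most*

$$C\big(1+(Ld_0/\bar\rho)^{1/p}\big)$$

*evaluations of $F$ and of the resolvent of $B$.*

*Proof.* The map $y\mapsto x$ in (12) is a contraction of $\Omega$, and its fixed point satisfies $z\in x+\lambda T(x)$. So O.1 holds by Proposition 2.1. The pair (12) satisfies $v\in T(x)$ and $\lambda v+x-z=\lambda(F(x)-F(y))$, which gives (9). In Algorithm I, the argument $y$ is always $x_0$ or an earlier output. Hence it lies in $\Omega$, and each call after the first needs one new evaluation of $F$. Now apply Theorem 2.8. □

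Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ and $\kappa\ge0$. A map $F$ is called $P_*(\kappa)$ on $\Omega$ if, for all $x,x'\in\Omega$,

$$\sum_{i=1}^m\big(t_i+4\kappa\max\{t_i,0\}\big)\ge0,\qquad t_i:=\langle F_i(x)-F_i(x'),x_i-x_i'\rangle.\tag{13}$$

The case $\kappa=0$ is monotonicity. The condition also holds for every game that becomes monotone when the players' losses are multiplied by unknown weights in $[1,1+4\kappa]$.

**Corollary 3.2.** *Let $\Omega=\Omega_1\times\dots\times\Omega_m$ be a product of closed convex sets, and let $F$ be $L$-Lipschitz and $P_*(\kappa)$ on $\Omega$. Assume that $0\in F(x)+N_\Omega(x)$ has a solution, where $N_\Omega$ is the normal cone operator. Then Algorithm I, started in $\Omega$, finds $w\in F(y)+N_\Omega(y)$ with $\|w\|\le\bar\rho$ using at most*

$$C_\kappa\big(1+(Ld_0/\bar\rho)^{q}\big),\qquad q:=\frac{2\pi}{3\arccos\frac{2\kappa}{1+2\kappa}}\le\frac{2\pi}3\sqrt{\kappa+\tfrac12},$$

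*evaluations of $F$ and projections onto $\Omega$. The constant $C_\kappa$ depends only on $\kappa$.*

*Proof.* The $i$-th term of (13) equals $(1+2\kappa)t_i+2\kappa|t_i|$, which is increasing in $t_i$. Since each $N_{\Omega_i}$ is monotone, (13) remains true for pairs in the graph of $F+N_\Omega$. For such pairs, $\sum_i|t_i|\le\|v-v'\|\|x-x'\|$. Hence (2) holds with $c=2\kappa/(1+2\kappa)$. Apply Theorem 3.1 with $p=3p^*/4$, and use $\arccos c\ge\sqrt{2(1-c)}$. □

For $\Omega=\mathbb R^m_+$, the output is an exact solution of the complementarity problem for $F-w$.

## 4 A lower complexity bound

In this section, we show that the exponent in Theorem 3.1 cannot be raised above $p^*$, even when $B=0$. We use the following form of Nemirovsky's argument, which is proved in Appendix B.

**Lemma 4.1.** *Let $E\subset\mathbb C\setminus\{0\}$ be compact and symmetric about the real axis. Let $k\ge0$ and $\eta,\beta>0$. Assume that $\max_E|P|\ge\eta$ for every real polynomial $P$ of degree at most $2k+1$ with $P(0)=1$.*

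*Then there is a dimension $d$ with the following property. For every deterministic method on $\mathbb R^d$ making $k$ evaluations, there is a map $F(x)=Ax-b$ such that $A$ is normal with spectrum in $E$, $\|b\|=\beta$, and $\|F\|\ge\eta\beta$ at every query point and at the output.*

A *local oracle* returns the germ of $F$ at the query point, and in particular all its derivatives there.

**Theorem 4.2.** *Let $M\ge1$, $L,D>0$ and $k\in\mathbb N$. There is a dimension $d$ such that, for every deterministic method on $\mathbb R^d$ making $k$ calls to a local oracle, some $C^\infty$ map $F$ has the following properties. It is $L$-Lipschitz, satisfies O.1 and has a zero of norm at most $D$, while the output $x$ of the method satisfies*

$$\|F(x)\|\ge\frac{LD}{14M(2k+1)^{p^*}}.$$

*Proof.* We first treat methods that use only values of $F$. Let $n=2k+1$ and $\theta=\pi-\pi p^*/2$. For $|w|\ge1$, let $\Psi(w):=-w(1-1/w)^{p^*}$. For $0<t<2\pi$,

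$$|\Psi(e^{it})|\le2,\qquad\arg\Psi(e^{it})=(t-\pi)(1-p^*/2)\in(-\theta,\theta).$$

Set $w_0:=1+1/n$ and $\nu:=-\Psi(w_0)=w_0^{1-p^*}n^{-p^*}\in[n^{-p^*},2]$, and define

$$E:=\tfrac L5\{\nu+\Psi(w):|w|=1\}.$$

The set $E$ lies in $\Sigma:=\{\zeta:0<|\zeta|<L,\ |\arg\zeta|<\theta\}$. The distance from $-\nu$ to the sector $|\arg\zeta|\le\theta$ is $\nu/M$. So $|\zeta|\ge L/(5Mn^{p^*})$ on $E$.

Let $P$ have degree at most $n$ and $P(0)=1$. The function $w^{-n}P\big(\frac L5(\nu+\Psi(w))\big)$ is holomorphic for $|w|>1$, including at infinity, and continuous up to the unit circle. Its value at $w_0$ is $w_0^{-n}\ge1/e$. By the maximum principle, $\max_E|P|\ge1/e$.

Lemma 4.1 with $\beta=LD/(5Mn^{p^*})$ now gives $F(x)=Ax-b$ with $\|A^{-1}b\|\le D$. The residual bound follows from $5e<14$.

We now pass to local oracles, and verify O.1 at the same time. Given a method, answer each query $y$ with the germ of $x\mapsto F(y)+(L/2)(x-y)$. This turns it into a method using only values. Let $F(x)=Ax-b$ be the map constructed above for the latter method. We modify $F$ so that the answers become correct.

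Let $\mathcal U$ be the open set of matrices $H$ such that $\|H\|<L$ and $\langle Hu,u\rangle>-c\|Hu\|\|u\|$ for all $u\ne0$. Every real normal $H$ with spectrum in $\Sigma$ belongs to $\mathcal U$. For $M=1$, this is because its symmetric part is positive definite. For $M>1$, $H$ is invertible and $\sup_{\lambda>0}\|(I+\lambda H)^{-1}\|<M$, so Proposition 2.1 applies with a smaller constant. In particular, the compact path $A_s:=(L/2)^{1-s}A^s$, $s\in[0,1]$, of principal powers lies in $\mathcal U$.

Choose $r>0$ so that the closed balls of radius $r$ around the distinct query points and the output are disjoint and avoid $A^{-1}b$. Let $s:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $-\infty$ and equal to $1$ on $[\log(r/2),\infty)$. On the ball around each such point $y$, set

$$\tilde F(x):=F(y)+A_{s(\log\|x-y\|)}(x-y),$$

and set $\tilde F:=F$ elsewhere. The map $\tilde F$ is smooth and has the germs given to the method. It vanishes at $A^{-1}b$ and agrees with $F$ at the output.

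Each Jacobian of $\tilde F$ differs from some $A_s$ by at most $\sup|s'|\cdot\max_s\|dA_s/ds\|$. We may take $\sup|s'|$ so small that all Jacobians lie in $\mathcal U$. Then $\tilde F$ is $L$-Lipschitz, and $\|(I+\lambda\tilde F'(x))^{-1}\|\le M$ for all $x$ and $\lambda>0$. By Hadamard's theorem [19], a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse Jacobians is a diffeomorphism onto $\mathbb R^d$. Hence $\tilde F$ satisfies O.1. □

## 5 Classes defined by quadratic inequalities

This section locates the limit of dimension-free solvability. Let $\mathcal Q\subset\mathbb R^3$ be any set. Let $\mathcal C$ be the class of all maps $F:\mathcal X\to\mathcal X$, in all dimensions, such that

$$q_0\|x-x'\|^2+q_1\langle F(x)-F(x'),x-x'\rangle+q_2\|F(x)-F(x')\|^2\ge0$$

for all $x,x'\in\mathcal X$ and $(q_0,q_1,q_2)\in\mathcal Q$. Lipschitz continuity of $F$ or of its inverse, strong monotonicity, cocoercivity, hypomonotonicity, cohypomonotonicity and (2) can all be written in this way. So can any combination of them.

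Define

$$K:=\{\zeta\in\mathbb C:\ q_0+q_1\mathrm{Re}\,\zeta+q_2|\zeta|^2\ge0,\ \ \forall(q_0,q_1,q_2)\in\mathcal Q\}.$$

We use three elementary facts about this set.

First, $x\mapsto Ax-b$ belongs to $\mathcal C$ whenever $A$ is normal with spectrum in $K$. Also, for real $a$, we have $aI\in\mathcal C$ exactly when $a\in K$.

Second, let $F\in\mathcal C$ and $x\ne x'$. Choose $\zeta$ with modulus $\|F(x)-F(x')\|/\|x-x'\|$ and with argument equal to the angle between the two increments. Then $\zeta\in K$ and

$$\|a(x-x')+b(F(x)-F(x'))\|=|a+b\zeta|\,\|x-x'\|,\qquad\forall a,b\in\mathbb R.\tag{14}$$

Third, $\zeta\mapsto(\mathrm{Re}\,\zeta,|\zeta|^2)$ maps $K\cap\{\mathrm{Im}\,\zeta\ge0\}$ homeomorphically onto a convex set. So $K$ is connected if it contains a real point. If it contains two real points, it contains the circle having them as a diameter.

We assume that:

**C.1)** $K$ is bounded, so that $\mathcal C$ is uniformly Lipschitz, and $K$ has at least two points.

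Let $N(\varepsilon)$ be the least $k$ such that, in every dimension, some deterministic method with $k$ evaluations finds $x$ with $\|F(x)\|\le\varepsilon\|F(0)\|$ for every $F\in\mathcal C$. Set $N(\varepsilon)=\infty$ if there is no such $k$. Finally, define

$$K':=\Big\{\frac1{1-\zeta}:\zeta\in K\setminus\{1\}\Big\},\qquad\delta(t):=\mathrm{dist}(t,K'),\qquad\Lambda:=\int_0^1\frac{dt}{\delta(t)}.$$

If $K\cap(-\infty,0]=\emptyset$, then the closed set $K'$ does not meet $[0,1]$, and so $\Lambda<\infty$.

**Theorem 5.1.** *Assume C.1 and let $\varepsilon\in(0,1)$. Then:*

*a) if $K$ meets both $(-\infty,0]$ and $[0,\infty)$, then $N(\varepsilon)=\infty$;*

*b) if $K\cap(-\infty,0]=\emptyset$, then $N(\varepsilon)\le1+2e^{4\Lambda}\lceil\log_4(1/\varepsilon)\rceil$;*

*c) if $K\cap(-\infty,0]=\emptyset$ and $1\in K$, then $N(\varepsilon)\ge\frac14(e^{\Lambda/2}-1)\log(1/\varepsilon)-\frac12$.*

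*The lower bounds in a) and c) hold already for the affine maps in $\mathcal C$.*

The case $K\cap[0,\infty)=\emptyset$ reduces to b) on replacing $F$ by $-F$, so a) and b) form a dichotomy. If $I\in\mathcal C$, then b) and c) give $N(1/4)=\mathcal O((1+N_{\rm aff})^8)$ with an absolute constant, where $N_{\rm aff}$ is the value of $N(1/4)$ for the affine subclass.

The upper bound comes from nesting proximal subproblems, each solved to a fixed relative accuracy. Under the hypothesis of b), let

$$S:=I-F,\qquad t_0:=0,\qquad t_{i+1}:=\min\{1,\ t_i+\delta(t_i)/5\},\qquad G_i:=I-t_iS.$$

**Algorithm II** (Procedure $\mathcal S_i(x,b)$ for the equation $G_i(\cdot)=b$, with $F(x)$ known):

0) If $i=0$, evaluate $F(b)$ and return $b$;

1) otherwise, perform twice the update $x\leftarrow\mathcal S_{i-1}\big(x,\ b+(t_i-t_{i-1})S(x)\big)$, and return $x$.

**end**

**Lemma 5.2.** *The procedure $\mathcal S_i(x,b)$ makes $2^i$ evaluations. Its output $x^+$ has $F(x^+)$ known and satisfies $\|G_i(x^+)-b\|\le\frac14\|G_i(x)-b\|$.*

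*Proof.* Only the inequality needs proof, and it is trivial for $i=0$. Assume it for $i$. By (14) and the definition of $\delta$,

$$\delta(t_i)\|S(x)-S(x')\|\le\|G_i(x)-G_i(x')\|,\qquad\forall x,x'.\tag{15}$$

Let $h:=t_{i+1}-t_i$, $b':=b+hS(x)$ and $x':=\mathcal S_i(x,b')$. Put $R:=\|G_{i+1}(x)-b\|=\|G_i(x)-b'\|$. Then $\|G_i(x')-b'\|\le R/4$, and so $\|G_i(x')-G_i(x)\|\le5R/4$. By (15),

$$\|G_{i+1}(x')-b\|=\|G_i(x')-b'-h(S(x')-S(x))\|\le\frac R4+\frac15\cdot\frac{5R}4=\frac R2.$$

Two updates therefore reduce the residual by the factor $1/4$. □

*Proof of Theorem 5.1.* a) If $0\in K$, then $\mathcal C$ contains the nonzero constant maps, whose residual cannot be reduced. Otherwise, $K$ contains a circle $E$ that surrounds the origin. By the maximum principle, Lemma 4.1 applies with $\eta=1$ for every $k$.

b) The function $\delta$ is $1$-Lipschitz. So each step of full length $\delta(t_i)/5$ contributes at least $\log(6/5)$ to $\Lambda$. Hence $t_m=1$ for some $m\le1+\Lambda/\log(6/5)$, and $2^m\le2e^{4\Lambda}$. Since $G_m=F$, it suffices to evaluate $F(0)$ and repeat $x\leftarrow\mathcal S_m(x,0)$, starting from $x=0$, a total of $\lceil\log_4(1/\varepsilon)\rceil$ times.

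c) Since $K$ is connected and contains $1$, the set $K'\cup\{\infty\}$ is connected. So the component $U$ of $\mathbb C\setminus K'$ containing $[0,1]$ is simply connected. Let $\phi$ be the conformal map of the unit disc onto $U$ with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ maps some interval $[0,\varrho]$ increasingly onto $[0,1]$.

Koebe's theorem [20] states that $\mathrm{dist}(\phi(s),\partial U)\ge\frac14(1-|s|^2)|\phi'(s)|$. Therefore

$$\Lambda\le\int_0^\varrho\frac{4\,ds}{1-s^2}=2\log\frac{1+\varrho}{1-\varrho},\qquad\text{and hence}\qquad\log\frac1\varrho\le\frac2{e^{\Lambda/2}-1}.$$

Let $P$ have degree at most $n$ and $P(0)=1$. The function $s^nP(1-1/\phi(s))$ is holomorphic in the disc and equals $\varrho^n$ at $s=\varrho$. As $|s|\to1$, the points $1-1/\phi(s)$ accumulate only on $K$. So $\max_K|P|\ge\varrho^n$. Lemma 4.1 with $E=K$ gives $\varepsilon\ge\varrho^{2N(\varepsilon)+1}$, and c) follows. □

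## 6 Concluding Remarks

For Lipschitz equations satisfying O.1 and O.2, Theorems 3.1 and 4.2 place the best deterministic dimension-free exponent between $3p^*/4$ and $p^*$. The complexity is therefore $(Ld_0/\bar\rho)^{\Theta(M)}$, up to factors depending only on $M$. The supremum of the admissible exponents tends to the monotone value $1$ as $M\downarrow1$. We do not know whether $p^*$ is attainable for nonlinear maps when $M>1$.

Our lower bounds concern deterministic methods, and we claim no lower bound for the subclass of $P_*(\kappa)$ maps. We have not optimized the constants, nor the degree $8$ relating nonlinear and affine complexity in Section 5. The bounds count oracle calls only; as stated, the FPP framework stores all iterates of the current cycle.

## A Proof of Proposition 2.2

For $p=3p^*/4$ we have $c=\cos(2\pi p/3)$. If $M=1$, then $c=0<\varphi(p)$. So let $0<p<3/4$.

We use the product formulas

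$$\cos\frac{\pi t}2=\prod_{j\text{ odd}}\Big(1-\frac{t^2}{j^2}\Big),\qquad\Gamma(2-p)\Gamma(2+p)=\prod_{j\ge2}\Big(1-\frac{p^2}{j^2}\Big)^{-1}.$$

With $\alpha_m:=\sum_{j\text{ odd}}j^{-2m}$ and $\beta_m:=\sum_{j\ge2}j^{-2m}$, they give

$$\log\frac{\varphi(p)}c=\sum_{m\ge1}\frac{p^{2m}}m\Big[\Big(\big(\tfrac{16}9\big)^m-2\Big)\alpha_m+\frac{\beta_m}2\Big].$$

The bracket is positive for $m\ge2$. For $m=1$, we have $\alpha_1=\pi^2/8$ and $\beta_1=\pi^2/6-1$, so the bracket equals $(\pi^2-9)/18>0$. Hence $\varphi(p)>c$. □

## B Proof of Lemma 4.1

Let $n=2k+1$, and let $\mathcal P$ be the affine space of real polynomials of degree at most $n$ with $P(0)=1$. For $\zeta\in E$, the function $P\mapsto|P(\zeta)|^2$ is a convex quadratic form in the coefficients of $P$. The convex hull of these forms is compact. By the minimax theorem, there are finitely many points $\zeta_j\in E$ and weights $m_j>0$ with sum $1$ such that

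$$\sum_jm_j|P(\zeta_j)|^2\ge\eta^2,\qquad\forall P\in\mathcal P.$$

On a direct sum of copies of $\mathbb C=\mathbb R^2$, let $A_0$ multiply the $j$-th component by $\zeta_j$, and let $b_0:=(\beta\sqrt{m_j})_j$. Then $A_0$ is a real normal matrix with spectrum in $E$, and $\|P(A_0)b_0\|\ge\eta\beta$ for all $P\in\mathcal P$.

Let $V_0:=\{0\}$ and $V_j:=\mathrm{span}\{b_0,\dots,A_0^{j-1}b_0\}$. Then

$$\|A_0x-b_0\|\ge\eta\beta,\qquad\forall x\in V_n.\tag{16}$$

Moreover, $\dim V_j=j$ for $j\le n+1$. Otherwise, some $V_j$ with $1\le j\le n$ would be invariant under $A_0$ and would contain $A_0^{-1}b_0$, contrary to (16).

We construct an isometry $U$ while the method runs. Suppose that, after $j$ queries, $U$ is defined on $V_{2j}$, and let $y$ be the next query. Extend $U$ isometrically to $V_{2j+1}$ so that $y\in UV_{2j+1}$, and then extend it isometrically to $V_{2j+2}$ in any way. Return $U(A_0U^{-1}y-b_0)$, which is well defined.

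Treat the output as query number $k+1$, and finally extend $U$ to an orthogonal map of the whole space. All answers are then values of $F(x):=UA_0U^{-1}x-Ub_0$. All queries and the output lie in $UV_n$, so the lemma follows from (16). □
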